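# WHEN A GAUSSIAN POSTERIOR MUST BE REGULARIZED: UNIFORM RECOVERY IN DECONVOLUTION ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous function on the circle is to be recovered, in the uniform norm, from a convolution observed in Gaussian noise. We ask whether some Gaussian prior, not depending on the noise level, has a posterior that is consistent at every continuous function. Let the Fourier coefficients of the kernel have modulus $e^{-c|k|^\beta}$ and let the noise have spectrum $(1+k^2)^{-\gamma}$. We prove that such a prior exists if and only if $\beta<1$, and that it is never stationary. In particular, for the backward heat equation and for harmonic continuation, every Gaussian prior is inconsistent at a generic continuous function.

For $\beta\ge1$, every Gaussian prior also misses the minimax rate on every Hölder ball. For $\beta>1$ the unavoidable loss, which occurs along a subsequence, is exactly of order $\log\log n$. In contrast, for every $\beta$ there is a fixed Gaussian prior whose Tikhonov regularized posterior is consistent at every continuous function and attains the minimax rate on all Hölder balls.

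*Key words and phrases:* Deconvolution, Gaussian priors, heat equation, Littlewood's conjecture, posterior consistency, Tikhonov regularization, uniform norm.

## 1. Introduction

Let $\mathcal X=C(\mathbb T)$ be the space of real continuous functions on the circle, with the uniform norm $\|\cdot\|$. A signal $x\in\mathcal X$ is observed through

$$\hat Y=Kx+U,\qquad U\sim\mathcal{GP}(0,\Sigma/n),\tag{1.1}$$

where $K$ is a known injective convolution operator and $\Sigma$ is a known stationary covariance operator. Deblurring, the backward heat equation and the continuation of harmonic functions all have this form.

Florens and Simoni (2012) study model (1.1) for general operators between Hilbert spaces. They argue that a Gaussian prior does not remove the ill-posedness of an infinite dimensional problem, so that the posterior is inconsistent. Their remedy is to add $\alpha_nI$ to the covariance of the data, which defines the *regularized posterior distribution*.

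Later work showed that the exact posterior often needs no such correction. In $L^2$ it is consistent, and rate optimal for suitable priors; see Knapik, van der Vaart and van Zanten (2011), Agapiou, Larsson and Stuart (2013) and Ray (2013). This remains true in severely ill-posed problems; see Knapik, van der Vaart and van Zanten (2013), Agapiou, Stuart and Zhang (2014) and Knapik and Salomond (2018). The question behind the proposal therefore remains. Is there a classical problem in which *every* Gaussian prior fails and regularization succeeds?

We show that there is when the error is measured uniformly, and we locate the boundary. The table indicates whether consistency at every $x\in\mathcal X$ can be obtained from a prior that does not depend on $n$. Here $\kappa_k$ are the eigenvalues of $K$, and the noise is taken to be white for simplicity.

| Decay of $\lvert\kappa_k\rvert$ | Stationary Gaussian prior | Some Gaussian prior | Regularized posterior |
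|---|---|---|---|
| polynomial | yes | yes | yes |
| $e^{-c\lvert k\rvert^\beta}$, $0<\beta<1$ | no | yes | yes |
| $e^{-c\lvert k\rvert^\beta}$, $\beta\ge1$ | no | no | yes |

The main results are the last two entries of the column "Some Gaussian prior". The negative one covers every covariance, however smooth, rough or non-stationary. The positive one shows that a translation invariant problem can require a prior that breaks the invariance.

Uniform contraction of posteriors in direct problems was studied by Giné and Nickl (2011) and Castillo (2014). Lower bounds valid for all Gaussian priors, such as that of Giordano, Ray and Schmidt-Hieber (2022), rest on the suboptimality of linear estimators. That argument is unavailable here, because linear estimators are optimal. Our obstruction comes from using one prior at all noise levels: infinitely often, the expected posterior mean is then close to a projection of the true signal.

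For stationary priors this failure resembles the divergence of Fourier series. To treat all priors we use two classical ideas. One is averaging over translations, as in the Kharshiladze–Lozinski theorem (Cheney (1966)). The other is the test function with which McGehee, Pigno and Smith (1981) proved Littlewood's conjecture, also proved by Konyagin (1981). The positive result uses the local cosine bases of Malvar (1990) and Coifman and Meyer (1991), together with a construction of projections that we believe to be new.

Section 2 describes the model and Section 3 the exact and regularized posteriors. Section 4 states the results and their limits. All proofs are in Appendix A.

## 2. The Model

### 2.1 Sampling distribution and examples

The circle carries normalized Lebesgue measure, and $e_k(\theta)=e^{ik\theta}$. For an operator $A$ we write $A_{jk}=\langle Ae_k,e_j\rangle$, and $\|A\|$ is its norm on $\mathcal X$. Real operators are extended to complex functions, which does not change this norm.

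**Assumption 1.** *$Ke_k=\kappa_ke_k$ and $\Sigma e_k=\sigma_k^2e_k$, where $\kappa_{-k}=\bar\kappa_k$, $0<|\kappa_k|\le1$ and $0<\sigma_k=\sigma_{-k}\le1$. The sequence $\tau_k=|\kappa_k|^2/\sigma_k^2$ is bounded.*

The data are the Fourier coefficients of $\hat Y$, so both trace-class and white noise are allowed. The information operator $T$ is defined by $Te_k=\tau_ke_k$. The sampling distributions $P^x$ are mutually equivalent, so Bayes' formula defines the posterior $P^x$-almost surely for every $x$.

Our main example is the scale

$$|\kappa_k|=e^{-c|k|^\beta},\qquad \sigma_k^2=(1+k^2)^{-\gamma},\qquad c,\beta>0,\quad\gamma\ge0.\tag{2.1}$$

EXAMPLE 1: *Backward heat equation.* For $\beta=2$, $Kx$ is the temperature at time $c$ with initial condition $x$. This is also Gaussian deblurring.

EXAMPLE 2: *Harmonic continuation.* For $\beta=1$, a harmonic function in the unit disc is observed on the circle of radius $e^{-c}$, and $x$ is its boundary value.

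EXAMPLE 3: *Fractional diffusion.* For $\beta<1$, $K$ is convolution with a wrapped symmetric stable law.

### 2.2 Prior specification

**Assumption 2.** *The prior $\mu$ is a Gaussian Borel measure on $\mathcal X$ that does not depend on $n$. Its mean is $x_0$ and its covariance operator on $L^2$ is $\Omega_0$.*

The operator $\Omega_0$ is automatically trace-class. We call the prior *stationary* if $\Omega_0e_k=\omega_ke_k$ for all $k$. Assumptions 1 and 2 hold throughout. We assume no link between $\Omega_0$ and $K$.

## 3. Exact and regularized Bayes solutions

Let $\mu^{\hat Y}$ be the posterior, $x_*$ the true signal and $\mathbb E$ the expectation under $P^{x_*}$. Put

$$B=T^{1/2}\Omega_0T^{1/2},\qquad S_n=nB(I+nB)^{-1}.$$

**Lemma 1.** *There is a bounded operator $R_n$ on $\mathcal X$ with $T^{1/2}R_n=S_nT^{1/2}$ such that, uniformly in $x_*\in\mathcal X$,*

$$\mathbb E\int\|x-b_n\|\,d\mu^{\hat Y}(x)\to0,\qquad\text{where}\quad b_n:=\mathbb E\int x\,d\mu^{\hat Y}(x)=x_0+R_n(x_*-x_0).$$

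We call $R_n$ the *resolution operator*. The proof also shows that $b_n\to x_*$ whenever $x_*-x_0$ belongs to the reproducing kernel Hilbert space of the prior. This is the regularity assumed by Florens and Simoni (2012). In our model, inconsistency can occur only outside that space.

### 3.1 Tikhonov regularization

The regularized posterior $\mu_\alpha^{\hat Y}$ is obtained by replacing $\Sigma/n$ by $\Sigma/n+\alpha_nI$ in the formulas for the posterior mean and covariance. We measure its error by

$$\rho_n^\alpha(x_*)=\mathbb E\int\|x-x_*\|\,d\mu_\alpha^{\hat Y}(x).$$

We write $\rho_n^0$ for the error of the exact posterior.

For a centred stationary prior, the $k$-th Fourier coefficient has regularized posterior mean $r_k\hat Y_k/\kappa_k$ and variance $\omega_k(1-r_k)$, where

$$r_k=\frac{\omega_k|\kappa_k|^2}{\omega_k|\kappa_k|^2+\alpha_n+\sigma_k^2/n}.$$

The sampling variance of this mean is at most $\omega_k(1-r_k)$. Writing $r(D)$ for the multiplier $e_k\mapsto r_ke_k$, we get, for every $\alpha_n\ge0$,

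$$\rho_n^\alpha(x_*)\le\|x_*-r(D)x_*\|+\sum_k\sqrt{2\omega_k(1-r_k)}.\tag{3.1}$$

## 4. Asymptotic Analysis

We use the frequentist notion of consistency of Diaconis and Freedman (1986), with convergence in probability.

**Definition 1.** *The posterior is consistent at $x_*$ if $\mu^{\hat Y}\{x:\|x-x_*\|>\varepsilon\}\to0$ in $P^{x_*}$-probability for every $\varepsilon>0$. It is consistent on $\mathcal X$ if this holds at every $x_*\in\mathcal X$.*

By Lemma 1, consistency at $x_*$ is equivalent to $b_n\to x_*$.

**Theorem 1.** *Suppose that, for some $C_0<\infty$ and $q\in(0,1)$,*

$$\sqrt{\tau_j/\tau_k}\le C_0q^{\,j-k}\qquad(j\ge k\ge0).\tag{4.1}$$

*Then, for every Gaussian prior, the set of signals at which the posterior is consistent is meagre in $\mathcal X$.*

*If $\Omega_0$ has infinite rank, then $\sup_n\|R_n\|=\infty$. In that case, for every $x_*$ in a dense $G_\delta$ subset of $\mathcal X$, there is a subsequence along which the posterior probability of every bounded set tends to zero in $P^{x_*}$-probability.*

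The heat equation on an interval with zero boundary values is the restriction of Example 1 to odd functions. For a prior carried by odd functions, $R_n$ vanishes on even functions. Theorem 1 therefore holds in that model too.

The next theorem shows that exponential decay cannot be weakened by much.

**Theorem 2.** *Suppose that $\tau_k=e^{-\phi(|k|)}$ for large $|k|$, where $\phi$ is twice continuously differentiable and*

$$|\phi'(u)|+u|\phi''(u)|=O\Big(\frac1{\log u\,\log\log u}\Big)\qquad(u\to\infty).\tag{4.2}$$

*Then some centred Gaussian prior has a posterior that is consistent on $\mathcal X$.*

Its proof rests on the following fact.

**Proposition 1.** *There is an absolute constant $C$ such that, for infinitely many integers $N$, some real orthogonal projection $P$ of $L^2(\mathbb T)$ has the following properties:*

1. *$Pe_k=e_k$ for $|k|\le N$, and $Pe_k=0$ for $|k|>6N$;*
2. *$P_{jk}=0$ for $|j-k|>C\log N\log\log N$;*
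3. *$\|P\|\le C$.*

A diagonal projection with property 1 has norm at least of order $\log N$. Periodized wavelets give bounded projections (Offin and Oskolkov (1993)), but they mix frequencies at a distance of order $N$. Proposition 1 reduces this distance to almost $\log N$.

For stationary priors the boundary lies elsewhere.

**Theorem 3.**

*(i) If $\inf_k(1+|k|)^a\tau_k>0$ for some $a\ge0$, then some stationary Gaussian prior has a posterior that is consistent on $\mathcal X$.*

*(ii) If $|k|^a\tau_k\to0$ for every $a$, then the conclusions of Theorem 1 hold for every stationary Gaussian prior.*

On the scale (2.1), condition (4.1) holds for $\beta\ge1$ and condition (4.2) holds for $\beta<1$. This gives the announced threshold.

**Corollary 1.** *Under (2.1), a Gaussian prior whose posterior is consistent on $\mathcal X$ exists if and only if $\beta<1$. Such a prior is never stationary.*

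### 4.1 Convergence of the regularized posterior and rates

Let $E_N(x)$ be the uniform distance from $x$ to the trigonometric polynomials of degree less than $N$.

**Theorem 4.** *For every model satisfying Assumption 1, there are a centred stationary Gaussian prior and deterministic sequences $\alpha_n\to0$ and $N_n\to\infty$ such that, for all large $n$, all $s>0$ and all $x_*\in\mathcal X$,*

$$\rho_n^\alpha(x_*)\le4E_{N_n}(x_*)+C_sN_n^{-s}(1+\|x_*\|).$$

*In particular, the regularized posterior is consistent on $\mathcal X$. Under (2.1), $N_n\ge c'(\log n)^{1/\beta}$ for some $c'>0$.*

The gap between exact and regularized posteriors persists for smooth signals. Let $\mathcal H^s$ be the unit ball of the Hölder space $C^s(\mathbb T)$, and put $\varepsilon_n(s)=(\log n)^{-s/\beta}$.

**Theorem 5.** *Assume (2.1) and let $s>0$.*

*(i) The minimax rate over $\mathcal H^s$ in the uniform norm is $\varepsilon_n(s)$. The regularized posterior of Theorem 4 satisfies $\sup_{\mathcal H^s}\rho_n^\alpha=O(\varepsilon_n(s))$.*

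*(ii) If $\beta>1$, every Gaussian prior satisfies*

$$\limsup_{n\to\infty}\frac{\sup_{\mathcal H^s}\rho_n^0}{\varepsilon_n(s)\log\log n}>0.$$

*If $\beta=1$, the same holds with $\sqrt{\log\log n}$ in place of $\log\log n$.*

*(iii) Some Gaussian prior, not depending on $s$, satisfies $\sup_{\mathcal H^s}\rho_n^0=O(\varepsilon_n(s)\log\log n)$.*

The negative results concern one space dimension and fixed Gaussian priors. They do not cover non-Gaussian priors or priors that vary with $n$. We do not classify all sequences $\tau_k$ between (4.1) and (4.2), and the exact loss at $\beta=1$ remains open. In Theorem 4 the prior and $\alpha_n$ are chosen together; we do not claim that regularization repairs an arbitrary prior.

## Appendix A

For a sequence $c$ on $\mathbb Z$, put $\check c(t)=\sum_kc_ke^{ikt}$ and $\|c\|_A=\|\check c\|_{L^1}$. This is the norm of $c(D)$ on $\mathcal X$. It is unchanged by shifts and reflections of $c$. We write $\Delta c$ for the sequence of increments. The letter $C$ denotes constants that may change from line to line.

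For $L\ge1$, call $c$ an *$L$-bump* if $|c_k|\le C$, $|\Delta c_k|\le C/L$, and $c$ has at most $CL$ nonzero terms.

**Lemma 2.**

*(a) For $L\ge1$, $\|c\|_A^2\le C(L^{-1}\|c\|_2^2+L\|\Delta c\|_2^2)$. In particular, $L$-bumps have $A$-norm bounded independently of $L$.*

*(b) If $f$ is supported in $[0,d]$ for an integer $d\ge1$, and $F_b=\sum_\nu c_\nu f_{b-\nu d}$, then $\|F\|_A\le8\|c\|_A\|f\|_A$.*

*(c) Let $0\le a<b$ be integers. The trapezoid equal to $1$ for $|k|\le a$, to $0$ for $|k|\ge b$, and linear in between has $A$-norm at most $(b+a)/(b-a)$.*

*Proof.* For (a), apply the Cauchy–Schwarz inequality with the weight $1+L^2|e^{it}-1|^2$. The reciprocal of this weight has integral at most $C/L$.

For (b), we have $\check F(t)=\check f(t)\check c(dt)$, and the second factor has period $2\pi/d$. Compare each value of $|\check f|$ with its mean over an arc of length $2\pi/d$, and use Bernstein's inequality in $L^1$. This gives

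$$\frac1d\sum_{a=0}^{d-1}|\check f(t+2\pi a/d)|\le\|\check f\|_{L^1}+\frac{2\pi}d\|\check f'\|_{L^1}\le8\|f\|_A.$$

Integrating against $|\check c(dt)|$ proves (b).

For (c), the trapezoid equals $\{(b-|k|)_+-(a-|k|)_+\}/(b-a)$, a combination of two Fejér multipliers. ∎

### Proof of Lemma 1

Choose an orthonormal basis $(f_i)$ of the reproducing kernel Hilbert space of $\mu$ that diagonalizes the compact form $\langle Tf,f\rangle$. Thus $\langle Tf_i,f_l\rangle=\lambda_i\delta_{il}$, with $\lambda_i>0$. For independent standard normal $\zeta_i$, the series $x_0+\sum\zeta_if_i$ converges in mean in $\mathcal X$ and has law $\mu$ (Bogachev (1998, Section 3.5)).

Up to a term free of $\zeta$, the log-likelihood is $n\sum_i(\zeta_iy_i-\lambda_i\zeta_i^2/2)$. Under $P^{x_*}$ the $y_i$ are independent and normal, with means $\langle Tf_i,x_*-x_0\rangle$ and variances $\lambda_i/n$. A posteriori, the $\zeta_i$ are therefore independent and normal, with means $ny_i/(1+n\lambda_i)$ and variances $1/(1+n\lambda_i)$. This gives the formula for $b_n$, with

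$$R_nh=\sum_i\frac{n\langle h,Tf_i\rangle}{1+n\lambda_i}\,f_i.$$

This operator is bounded from $\mathcal X$ into the reproducing kernel Hilbert space, and hence into $\mathcal X$. Since $B=\sum_iT^{1/2}f_i\otimes T^{1/2}f_i$, we have $T^{1/2}R_n=S_nT^{1/2}$. Also $(I-R_n)f_i=f_i/(1+n\lambda_i)$, which proves the remark after the lemma.

Under the joint law of the data and a posterior draw, $x-b_n$ is distributed as $\sum_is_{ni}\zeta_if_i$, where

$$s_{ni}^2=1-\Big(\frac{n\lambda_i}{1+n\lambda_i}\Big)^2.$$

Each $s_{ni}$ is at most one and tends to zero. By the contraction principle, the expected norm of any tail of this series is at most that of the same tail of $\sum\zeta_if_i$. Hence the expected norm of the series tends to zero. ∎

### An inequality for almost diagonal operators

**Lemma 3.** *Let $S$ be a real self-adjoint trace-class operator with $0\le S\le I$. Put $r_k=S_{kk}$ and $\delta=\operatorname{tr}(S-S^2)$. Suppose that, for some $k_0\ge0$, $\Lambda\ge1$ and $q\in(0,1)$,*

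$$|S_{jk}|\le\Lambda q^{||j|-k|}\qquad(j\in\mathbb Z,\ k>k_0).$$

*Then, with $C$ depending only on $q$,*

$$\sum_{k>k_0}r_k\le(1+\delta)\exp\{C\Lambda(1+\|r\|_A)\}.$$

*Proof.* We have $0\le r_k=r_{-k}\le1$. For $l\ge k_0$ put

$$m(l)=\sum_{k>l}r_k,\qquad e(l)=\sum_{k>l}r_k^2.$$

*Step 1: comparison of $m$ and $e$.* Positivity gives $|S_{jk}|^2\le r_jr_k$. For $k>k_0$ it follows that

$$|S_{jk}|^2\le(r_jr_k)^{3/4}\Lambda^{1/2}q^{||j|-k|/2}\le\tfrac12\big(r_j^{3/2}+r_k^{3/2}\big)\Lambda^{1/2}q^{||j|-k|/2}.$$

Sum the identity $r_k=(S-S^2)_{kk}+\sum_j|S_{jk}|^2$ over $k>l$. The terms with $|j|\le l$ contribute at most $C\Lambda^{1/2}$. Thus

$$m(l)\le\delta+C\Lambda^{1/2}\Big(1+\sum_{k>l}r_k^{3/2}\Big)\le\delta+C\Lambda^{1/2}\Big(1+\sqrt{m(l)e(l)}\Big).$$

With $\Gamma=C\Lambda$ for a larger constant $C$, we obtain

$$m(l)\le\Gamma\max\{e(l),1+\delta\}.\tag{A.1}$$

*Step 2: the test function.* We adapt the construction of McGehee, Pigno and Smith (1981). Put $a_i=4^i(1+\delta)$. Let $J\ge0$ be the largest integer with $a_J\le\max\{e(k_0),a_0\}$. We claim that

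$$J\le112\,\Gamma\|r\|_A.\tag{A.2}$$

We may assume $J\ge1$. For $0\le i\le J$, let $l_i$ be the largest $l\ge k_0$ with $e(l)\ge a_i$. Then $a_i\le e(l_i)\le a_i+1\le2a_i$. For $1\le i\le J$ define

$$\varphi_i=\frac1{2\Gamma a_i}\sum_{l_i<k\le l_{i-1}}r_ke_k.$$

By (A.1) and the choice of the $l_i$,

$$\|\varphi_i\|\le1,\qquad\|\varphi_i\|_{L^2}\le\frac1{\Gamma\sqrt{2a_i}},\qquad\langle\varphi_i,\check r\rangle\ge\frac{a_i-a_{i-1}-1}{2\Gamma a_i}\ge\frac1{4\Gamma}.$$

The function $|\varphi_i|$ is Lipschitz, so its Fourier series converges absolutely. Keep its constant term, double its positive frequencies and delete its negative ones. The resulting function $h_i$ satisfies $\operatorname{Re}h_i=|\varphi_i|$ and $\|h_i\|_{L^2}\le1/(\Gamma\sqrt{a_i})$. Set

$$H_i=\frac1{12}\sum_{i<l\le J}h_l,\qquad F=\sum_{i=1}^J\varphi_ie^{-H_i}.$$

Since $|\varphi_i|\le1$, comparison with an integral gives

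$$|F|\le e^{1/12}\int_0^\infty e^{-u/12}\,du<14.$$

The function $\varphi_i(e^{-H_i}-1)$ has only frequencies greater than $l_i$. As $\operatorname{Re}H_i\ge0$, its $L^2$ norm is at most $\|H_i\|_{L^2}\le1/(12\Gamma\sqrt{a_i})$. Its inner product with $\check r$ therefore has modulus at most

$$\frac{\sqrt{e(l_i)}}{12\Gamma\sqrt{a_i}}\le\frac1{8\Gamma}.$$

It follows that $14\|r\|_A\ge|\langle F,\check r\rangle|\ge J/(8\Gamma)$, which is (A.2).

Finally, (A.1) gives $m(k_0)\le\Gamma4^{J+1}(1+\delta)$. Together with (A.2), this proves the lemma. ∎

### Proof of Theorem 1

Write $t_n=\operatorname{tr}S_n$, $\delta_n=\operatorname{tr}(S_n-S_n^2)$ and $r_k=(S_n)_{kk}$. Lemma 1 gives

$$(S_n)_{jk}=\sqrt{\tau_j/\tau_k}\,(R_n)_{jk}.\tag{A.3}$$

In particular, $r$ is also the diagonal of $R_n$. Averaging the conjugates of $R_n$ by translations gives $r(D)$. Hence $\|r\|_A\le\|R_n\|$.

Suppose that $\Omega_0$ has infinite rank, so that $t_n\to\infty$, and that $L=\sup_n\|R_n\|$ is finite. For $|j|\ge|k|$, (A.3) and (4.1) give $|(S_n)_{jk}|\le C_0Lq^{|j|-|k|}$. Self-adjointness gives the corresponding bound for $|j|<|k|$.

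Lemma 3 with $k_0=0$ now yields $t_n\le C(1+\delta_n)$. So there is $\eta>0$ such that $\delta_n\ge\eta t_n$ for large $n$. Moreover,

$$t_{n+1}-t_n=\sum_i\frac{\lambda_i}{(1+n\lambda_i)(1+(n+1)\lambda_i)}\ge\frac{\delta_n}{n+1}.\tag{A.4}$$

Therefore $t_n$ grows at least like a positive power of $n$.

On the other hand, $S_n\le nB$ gives $r_j\le\min\{1,n\tau_j(\Omega_0)_{jj}\}$. For every $k$,

$$t_n\le2k+1+n\operatorname{tr}\Omega_0\,\sup_{|j|>k}\tau_j.\tag{A.5}$$

Since $\tau_j$ decays faster than every power, $t_n=O(n^\varepsilon)$ for every $\varepsilon>0$. This contradiction shows that $\sup_n\|R_n\|=\infty$.

By the Banach–Steinhaus theorem, $\limsup_n\|b_n\|=\infty$ for all $x_*$ in a dense $G_\delta$ set. Lemma 1 gives the assertion about the posterior.

If $\Omega_0$ has finite rank, the posterior stays on a fixed finite dimensional affine subspace. It can be consistent only on that subspace, which is nowhere dense. ∎

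### Proof of Proposition 1

For an integer $p\ge6$ put

$$h=2^p,\quad\lambda=\lfloor h/(2p)\rfloor,\quad\ell=2^\lambda,\quad M=h\ell,\quad W=2h,\quad N=MW.$$

Then $W\asymp\log N\log\log N$. All constants in this proof are independent of $p$.

We split the frequencies into bands of width $W$, indexed by $b\in\mathbb Z$, and choose a projection of $\mathbb R^W$ in each band. Think of $b$ as time and of the coordinates of $\mathbb R^W$ as sites. The rank has to change by jumps, and an isolated jump at one site has a large $A$-norm. We therefore pass each new direction through a chain of sites, on slower and slower time scales. The fast sites are reused periodically, which Lemma 2(b) allows at bounded cost. The mechanism is reminiscent of the quantized pump of Thouless (1983).

*Step 1: partitions of unity.* Let $\psi(u)=\cos(\frac\pi2\log_2u)$ for $1/2\le u\le2$, and $\psi(u)=0$ otherwise. For integers $j\ge a\ge0$, put $\psi_j^a(u)=\psi(2^{-j}u)$, except that $\psi_a^a(u)=1$ for $0<u\le2^a$. Then

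$$\sum_{j\ge a}\psi_j^a(u)^2=1_{\{u>0\}}.$$

Define $i_*$ by $2^{i_*}=M/32$. Put

$$\psi_i=\psi_i^0\quad(0\le i<i_*),\qquad\psi_{i_*}=\Big\{\sum_{i\ge i_*}(\psi_i^0)^2\Big\}^{1/2}.$$

For $i<i_*$, the function $\psi_i$ vanishes outside $(0,2^{i+1})$. The function $\psi_{i_*}$ is $C/M$-Lipschitz and equals one on $[M/32,\infty)$. Also $\psi_i\psi_{i'}=0$ when $|i-i'|\ge2$.

For $i<i_*$, let $m_i=\max\{1,2^{i+1}/\ell\}$ and $a_i=\log_2m_i$. Note that $m_{i_*-1}=h/32$. For $a_i\le j<p$ and $u\in\mathbb Z$, define

$$\eta_{ij}(u)=\psi_j^{a_i}\big(\min\{u,h+1-u\}\big).$$

These functions vanish outside $\{1,\dots,h\}$, and $\sum_j\eta_{ij}(u)^2=1$ on that set.

*Step 2: a path of projections.* Divide the $W$ sites into two sets $F$ and $F'$ of size $h$. Label the basis vectors in $F$ as $\xi_{u,i_*}$, $1\le u\le h$, and call these sites *final*.

We also need *auxiliary* sites $[i,r,j]$, where $0\le i<i_*$, $r$ is a residue modulo $m_i$, and $a_i\le j<p$. Their number is

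$$\sum_{i<i_*}m_i\log_2(h/m_i)\le\lambda p+h\sum_{a\ge5}a2^{-a}\le\frac h2+\frac{3h}8<h.$$

We can therefore identify them with distinct basis vectors in $F'$. Define

$$\xi_{u,i}=\sum_j\eta_{ij}(u)\,[i,\,u\bmod m_i,\,j]\qquad(i<i_*),$$

$$v_u(b)=\sum_{i=0}^{i_*}\psi_i(b-u\ell)\,\xi_{u,i},\qquad Q_b=\sum_{u=1}^hv_u(b)v_u(b)^\top.$$

The vector $v_u(b)$ is zero for $b\le u\ell$ and has norm one for $b>u\ell$.

For $u\ne u'$, the vectors $v_u(b)$ and $v_{u'}(b)$ are orthogonal. Indeed, $\xi_{u,i}\perp\xi_{u',i}$ unless $i<i_*$ and $u\equiv u'$ modulo $m_i$. In that case $|u-u'|\ell\ge2^{i+1}$, so $\psi_i(b-u\ell)\psi_i(b-u'\ell)=0$.

Thus $Q_b$ is an orthogonal projection. It is zero for $b\le0$, and it is the coordinate projection $I_F$ for $b\ge2M$.

*Step 3: the entries of $Q_b$ as functions of $b$.* We claim that, apart from the diagonal entries at final sites, every row has boundedly many entries that are not identically zero, each of bounded $A$-norm.

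Consider the entry between $[i,r,j]$ and $[i',r',j']$. It vanishes unless $|i-i'|\le1$, $|j-j'|\le1$ and the two residues are compatible. For given $(i,r,j)$ this leaves boundedly many choices, since $m_{i'}/m_i\in\{1/2,1,2\}$.

In the remaining cases put $m=\max\{m_i,m_{i'}\}$. For some $u_0$, the entry equals

$$\sum_\nu c_\nu\,(\psi_i\psi_{i'})(b-u_0\ell-\nu m\ell),\qquad c_\nu=(\eta_{ij}\eta_{i'j'})(u_0+\nu m).$$

The sequence $\psi_i\psi_{i'}$ is a $2^i$-bump supported in $[0,m\ell]$.

The sequence $c$ is an $L$-bump with $L=\max\{1,2^j/m\}$. It has $O(L)$ nonzero terms. If $j>a_i$ and $j'>a_{i'}$, both factors are $C2^{-j}$-Lipschitz in $u$, which gives the bound on increments. Otherwise $L\le2$ and that bound is trivial. Lemma 2(a) and (b) now bound the $A$-norm of the entry.

The only other off-diagonal entries join a final site to an auxiliary site of level $i_*-1$. They have the form

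$$\eta_{i_*-1,j}(u)\,(\psi_{i_*-1}\psi_{i_*})(b-u\ell)$$

and are $M$-bumps. Each final site has at most two such neighbours, and each auxiliary site has at most $32$. This proves the claim.

*Step 4: from the identity to zero.* Construct $Q'_b$ in the same way, with $F$ and $F'$ exchanged, and put

$$P_b=I_F-Q_{b-M}+Q'_{5M-b}.$$

For $b\le3M$ this equals $I-Q_{b-M}$, and for $b\ge3M$ it equals $Q'_{5M-b}$. So $P_b$ is an orthogonal projection. It equals $I$ for $b\le M$ and $0$ for $b\ge5M$.

Let $\chi_b$ be zero for $b\le M/8$, one for $b\ge M/4$, and linear in between. Set $p_{yz}(b)=\chi_bP_b(y,z)$. The entries treated in Step 3 contribute only where $\chi_b=1$. The remaining diagonal terms are

$$\chi_b\{1-\psi_{i_*}(b-M-u\ell)^2\}\qquad\text{and}\qquad\chi_b\,\psi_{i_*}(5M-b-u\ell)^2.$$

Both are $M$-bumps. Hence

$$\max_y\sum_z\|p_{yz}\|_A\le C.\tag{A.6}$$

*Step 5: transfer to the circle.* Fix a smooth $g:\mathbb R\to[0,1]$ supported in $[-1/2,3/2]$, with $g(u)=g(1-u)$ and with $g(u)^2+g(-u)^2=1$ for $|u|\le1/2$. For $0\le y<W$ put

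$$\Psi_y=\sqrt{\frac2W}\sum_kg\Big(\frac{k+1/2}W\Big)\cos\Big(\frac{\pi(y+1/2)(k+1/2)}W\Big)e_k.$$

The discrete local cosine theorem states that the functions $e_{bW}\Psi_y$, for $b\in\mathbb Z$ and $0\le y<W$, form an orthonormal basis of $L^2(\mathbb T)$. See Mallat (2009, Section 8.4), where it is stated for their coefficient sequences.

Two summations by parts give

$$|\Psi_y(\theta)|\le C\sqrt W\sum_\pm\Big\{1+W\operatorname{dist}\Big(\theta\pm\frac{\pi(y+1/2)}W,\,2\pi\mathbb Z\Big)\Big\}^{-2}.$$

Consequently,

$$\sum_y|\Psi_y(\theta)|\le C\sqrt W,\qquad\sum_{a=0}^{W-1}|\Psi_y(\theta+2\pi a/W)|\le C\sqrt W.\tag{A.7}$$

Let $P_+$ and $Z_0$ be the block diagonal operators in this basis with blocks $P_b$ and $\chi_bP_b$. The operator $P_+$ is an orthogonal projection. It fixes $e_k$ for $k\le N$ and annihilates $e_k$ for $k>6N$. Its entries vanish for $|j-k|>2W$.

The kernel of $Z_0$ is

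$$\sum_{y,z}\Psi_y(\theta)\,\overline{\Psi_z(\theta')}\,\check p_{yz}\big(W(\theta-\theta')\big).$$

The last factor has period $2\pi/W$ in $\theta'$. The second bound in (A.7) therefore gives

$$\int|\Psi_z(\theta')|\,\big|\check p_{yz}(W(\theta-\theta'))\big|\,d\theta'\le CW^{-1/2}\|p_{yz}\|_A.$$

By (A.6) and the first bound in (A.7), $\|Z_0\|\le C$.

For an operator $A$, write $\bar Af=\overline{A\bar f}$. The projections $I-P_+$ and $I-\bar P_+$ have orthogonal ranges. Thus $P=P_++\bar P_+-I$ is a real orthogonal projection with properties 1 and 2.

Let $v$ be the trapezoid equal to one for $|k|\le N/2$ and to zero for $|k|\ge N$. The rows of $Z_0$ and $P_+$ with index $j>N/2$ agree, and the rows of $Z_0$ with $j\le0$ vanish. Comparing rows, we find

$$P=v(D)+Z+\bar Z,\qquad Z=(I-v(D))Z_0.\tag{A.8}$$

Lemma 2(c) gives $\|v(D)\|\le3$. Hence $\|Z\|\le C$ and $\|P\|\le C$. ∎

### Proof of Theorem 2

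We first show that $\|T^{-1/2}PT^{1/2}\|\le C$ for the projections just constructed, when $p$ is large. Conjugation leaves $v(D)$ unchanged in (A.8), so it suffices to treat $Z$.

The nonzero entries of $Z$ satisfy $|j-k|\le2W$ and $N/3\le k\le6N$. Conjugation multiplies them by $G(j-k,k)$, where

$$G(d,k)=e^{\{\phi(k+d)-\phi(k)\}/2}\,g_1(d/W)\,g_2(k/N).$$

Here $g_1$ and $g_2$ are fixed smooth cutoffs. They equal one on $[-2,2]$ and $[1/3,6]$, and are supported in $[-3,3]$ and $[1/4,7]$, respectively.

On the relevant range, (4.2) gives $|\phi'|\le C/W$ and $|\phi''|\le C/(WN)$. Therefore

$$|G|+W|\Delta_dG|+N|\Delta_kG|+WN|\Delta_d\Delta_kG|\le C.$$

The array $G$ has $O(WN)$ nonzero terms. Apply the Cauchy–Schwarz inequality with the weight $(1+W^2|e^{is}-1|^2)(1+N^2|e^{it}-1|^2)$. As in Lemma 2(a), this gives $\|\check G\|_{L^1(\mathbb T^2)}\le C$. Since

$$G(j-k,k)=\iint\check G(s,t)\,e^{-ijs}e^{ik(s-t)}\,ds\,dt,$$

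the operator $T^{-1/2}ZT^{1/2}$ is an integral, against $\check G$, of compositions of $Z$ with translations. Its norm is thus bounded.

Now choose such projections $P^{(1)},P^{(2)},\dots$, each with $N$ more than six times that of the preceding one, and put $P^{(0)}=0$. They increase to the identity. Let $X_j$ be independent real Gaussian trigonometric polynomials with mean zero and covariances

$$T^{-1/2}\big(P^{(j)}-P^{(j-1)}\big)T^{-1/2}.$$

Choose $\epsilon_j\downarrow0$ with $\sum_j\sqrt{\epsilon_j}\,E\|X_j\|<\infty$. Let $\mu$ be the law of $\sum_j\sqrt{\epsilon_j}X_j$.

For this prior $B=\sum_j\epsilon_j(P^{(j)}-P^{(j-1)})$. Put $c_{nj}=n\epsilon_j/(1+n\epsilon_j)$. Summation by parts gives

$$R_n=\sum_{j\ge1}(c_{nj}-c_{n,j+1})\,T^{-1/2}P^{(j)}T^{1/2}.$$

The weights are nonnegative, each tends to zero, and their sum increases to one. Hence $\sup_n\|R_n\|<\infty$, and $R_nf\to f$ for every trigonometric polynomial $f$. By density, $R_nf\to f$ for all $f\in\mathcal X$. Lemma 1 completes the proof. ∎

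### Proof of Theorem 3

(i) Take $x_0=0$ and $\omega_k=(1+k^2)^{-b}/\tau_k$, with $2b>a+2$. Then $\sum_k\sqrt{\omega_k}<\infty$, so this defines a prior on $\mathcal X$. Its resolution operator is $r(D)$, where

$$r_k=\{1+(1+k^2)^b/n\}^{-1}.$$

With $L=n^{1/(2b)}$, both $r_k$ and $L|\Delta r_k|$ are at most $C(1+|k|/L)^{-2b}$. Lemma 2(a) bounds $\|R_n\|$ uniformly in $n$. Since $r_k\to1$ for each $k$, consistency on $\mathcal X$ follows.

(ii) The operator $S_n$ is diagonal, so Lemma 3 applies with $\Lambda=1$. The rest of the proof of Theorem 1 uses only that $\tau_k$ decays faster than every power. ∎

### Proof of Theorem 4

For $j\ge0$, call $\{k:2^j\le|k|<2^{j+1}\}$ the $j$-th block. Put

$$a_j=\prod_{i=0}^j\Big(2^{-i^2}\min_{|k|<2^{i+1}}|\kappa_k|^2\Big),\qquad v_j(k)=\min\Big\{1,\frac{(2^{j+1}-|k|)_+}{2^j+1}\Big\}.$$

Define $\omega_k=w_k/|\kappa_k|^2$, where $w_0=1$ and, on block $j$,

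$$w_k=a_j\frac{v_j(k)}{1-v_j(k)}.$$

On that block, $2^{-j}a_j\le w_k\le2^ja_j$ and $\omega_k\le2^{j-j^2}$. So $\sum_k\sqrt{\omega_k}<\infty$, and the $\omega_k$ define a centred stationary prior on $\mathcal X$.

For large $n$, let $j=j(n)$ be the largest index with $a_j\ge n^{-1/2}$. Set $\alpha_n=a_j$ and $N_n=2^j$. Then $1/n\le a_j^2$ and

$$r_k=\frac{w_k}{w_k+a_j+\sigma_k^2/n}.$$

There are three ranges of frequencies.

- For $|k|<2^j$, we have $1-r_k\le2a_j/w_k\le2^{1+j-j^2}$. Also $\omega_k(1-r_k)\le2a_j/|\kappa_k|^2\le2^{1-j^2}$.
- On block $j$, we have $|r_k-v_j(k)|\le1/(na_j)\le2^{-j^2}$.
- On block $i>j$, we have $r_k\le2^ia_i/a_j\le2^{i-i^2}$.

Using also $\omega_k\le2^{i-i^2}$ on each block $i\ge j$, we obtain

$$\sum_k|r_k-v_j(k)|+\sum_k\sqrt{\omega_k(1-r_k)}\le C\,2^{2j-j^2/2}\le C_sN_n^{-s}.$$

The operator $v_j(D)$ has norm at most three and fixes the polynomials of degree less than $N_n$. Hence $\|x_*-v_j(D)x_*\|\le4E_{N_n}(x_*)$, and (3.1) gives the stated bound.

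Under (2.1), the maximality of $j$ gives $\frac12\log n<\log(1/a_{j+1})\le C2^{j\beta}$. ∎

### Proof of Theorem 5

Put $k_n=\lceil(2c^{-1}\log n)^{1/\beta}\rceil$, so that $k_n^{-s}\asymp\varepsilon_n(s)$. For large $n$,

$$n\tau_k\le e^{-c|k|^\beta}\qquad(|k|\ge k_n).\tag{A.9}$$

(i) The upper bound follows from Theorem 4 and Jackson's inequality. For a small constant $c'>0$, the functions $0$ and $c'k_n^{-s}\cos(k_n\theta)$ belong to $\mathcal H^s$. By (A.9), the Kullback–Leibler divergence between their sampling distributions tends to zero. Le Cam's two-point argument gives the minimax lower bound.

(ii) Let $b_n^*=\sup_{f\in\mathcal H^s}\|f-R_nf\|$. Apply Jensen's inequality and Lemma 1 at $x_*=f$ and at $x_*=-f$. This shows that $\sup_{\mathcal H^s}\rho_n^0\ge b_n^*$, whatever $x_0$ is.

Let $L_n$ be one plus the norm of $R_n$ on the trigonometric polynomials of degree at most $2k_n$. Bernstein's inequality gives

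$$b_n^*\ge C^{-1}k_n^{-s}(L_n-2).\tag{A.10}$$

We use $r$, $t_n$ and $\delta_n$ as in the proof of Theorem 1. By (A.9), $r_k\le Ce^{-c|k|}$ for $|k|>k_n$. In particular, $t_n=O(\log n)$.

Let $v$ be the trapezoid equal to one for $|k|\le k_n$ and to zero for $|k|\ge2k_n$. Averaging the conjugates of $R_nv(D)$ by translations gives $\|rv\|_A\le3L_n$. Therefore

$$\|r\|_A\le3L_n+\sum_{|k|>k_n}r_k\le CL_n.$$

Next let $|j|\ge|k|$ and $d=|j|-|k|$. If $|k|\le k_n$, then (A.3) and (2.1) give

$$|(S_n)_{jk}|\le L_n(1+d)^\gamma e^{-c|j|^{\beta-1}d}.\tag{A.11}$$

If $|k|>k_n$, then $|(S_n)_{jk}|\le\sqrt{r_j}\le Ce^{-cd/2}$. In all cases $|(S_n)_{jk}|\le1$.

There are infinitely many $n$ with $\delta_n\le\sqrt{t_n}$. Otherwise (A.4) and $t_{n+1}\le2t_n$ would give

$$\sqrt{t_{n+1}}-\sqrt{t_n}\ge\frac1{3(n+1)}$$

for all large $n$, contradicting $t_n=O(\log n)$. Fix a large $n$ with $\delta_n\le\sqrt{t_n}$.

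Suppose first that $t_n\le\sqrt{k_n}$. Then $r_k\le1/2$ for some $1\le k\le2\sqrt{k_n}$, and so $\|e_k-R_ne_k\|\ge1/2$. This gives $b_n^*\ge C^{-1}k_n^{-s/2}$, which is more than required.

Suppose now that $t_n>\sqrt{k_n}$. We apply Lemma 3 with $q=e^{-c/2}$ and $k_0=\lfloor k_n^{1/4}\rfloor$. Since $\sum_{k>k_0}r_k\ge t_n/4$, any admissible $\Lambda$ satisfies

$$t_n/4\le(1+\sqrt{t_n})e^{C\Lambda L_n},\qquad\text{and hence}\qquad\Lambda L_n\ge C^{-1}\log k_n.$$

For $\beta=1$, the bounds above allow $\Lambda=CL_n$. Thus $L_n\ge C^{-1}\sqrt{\log k_n}$.

For $\beta>1$, we may assume $L_n\le k_n$, since otherwise (A.10) already suffices. The right side of (A.11) is then at most $e^{-cd/2}$ whenever $|j|>k_0$ and $d\ge1$. So we may take $\Lambda=C$, and $L_n\ge C^{-1}\log k_n$.

Since $\log k_n\asymp\log\log n$, (A.10) proves (ii).

(iii) Take the centred stationary prior with $\omega_k=e^{-3c|k|^\beta}/\tau_k\le e^{-c|k|^\beta}$. Then

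$$r_k=(1+e^{3c|k|^\beta}/n)^{-1}$$

decreases in $|k|$. Put $N=\{\log n/(6c)\}^{1/\beta}$. For $|k|\le N$ we have $1-r_k\le n^{-1/2}$. The sum in (3.1) is therefore bounded by a negative power of $n$.

If $\mathcal D_k$ denotes the $k$-th Fourier partial sum operator, then

$$r(D)=\sum_{k\ge0}(r_k-r_{k+1})\mathcal D_k.$$

The inequalities of Lebesgue and Jackson give $\|f-\mathcal D_kf\|\le C(k+1)^{-s}\log(k+2)$ for $f\in\mathcal H^s$. Hence $\|f-r(D)f\|\le Cn^{-1/2}+CN^{-s}\log N$, and (3.1) proves (iii). ∎
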